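# The optimal size of reduced-order models for parametrized Optimal Transport problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnet-Weill, Ehrlacher and Nenna reduce a parametrized optimal transport problem by restricting the plan to a cone with few generators. The marginals are mixtures of $K_x$ and $K_y$ given measures, so there are $d=K_x+K_y-2$ free parameters. We determine how large the cone has to be. For the quadratic cost on $[0,1]^n$, the worst-case number of generators needed to reach accuracy $\varepsilon$ with exact marginals is
$$K_xK_y\,\varepsilon^{-\min(d/2,\,n)},$$
up to factors depending only on $n$. The upper bound holds for arbitrary measures and all smooth costs. It comes with a rigorous a posteriori estimator that reaches the same accuracy, at an online cost independent of the high-fidelity dimension. The lower bound holds for every linear space of plans. Cones generated by snapshots need order $\varepsilon^{-d/2}$ generators, even on the line, so they have the optimal exponent exactly when $d\le 2n$.

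## Notations

- $Q=[0,1]^n$. The Euclidean, $\ell_1$ and $\ell_\infty$ norms are $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$.
- Measures on finite sets are identified with vectors or matrices. $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$, and $\langle\Pi,c\rangle=\sum_{x,y}\Pi(x,y)c(x,y)$.
- A coupling is *$\varepsilon$-optimal* if its cost exceeds the optimal cost between its marginals by at most $\varepsilon$.
- $C_n$, $C_d$, $C_{n,d}$ are positive constants that depend only on their indices and may change from line to line.

## 1 Introduction

A reduced-order model replaces a large parametric problem by a small one, and its usefulness depends on the size needed for a given accuracy. We study this size for optimal transport problems whose marginals are convex combinations of fixed measures. We first review the relevant work and then describe the results.

**Reduced bases for optimal transport.** Bonnet-Weill, Ehrlacher and Nenna [3] look for the plan in the cone generated by high-fidelity solutions, called snapshots. They prove that the reduced linear program is solvable, give a condition under which its solutions have exact marginals, and derive two a posteriori error bounds. The first bound needs $c$-transforms on the full grids, and its fast evaluation by empirical interpolation is not certified. The second rests on Lipschitz continuity in the parameter. It needs order $\varepsilon^{-d}$ training points to certify accuracy $\varepsilon$ (Remark 4.2). The optimal size of the cone is not studied in [3]. The recent convergence results [10, 23] concern a different task, the approximation of a family of measures in Wasserstein distance.

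**Approximation of convex functions.** The optimal cost is convex in the parameter, and snapshots give polyhedral approximations of it. The exponent $d/2$ for such approximations is due to Dudley [9] and to Bronshtein and Ivanov [5]. Adaptive schemes were analysed by Rote [21] in one variable, and by Kamenev [16] and Lammel and Küfer [17] for convex sets. Our upper bound for snapshots adapts their packing arguments, and its exponent should be regarded as classical.

**Coarsening of transport problems.** Sums of product measures appear as block approximations in [6] and as factored couplings in [12]. Cells of diameter $h$ give an error $O(h)$ for arbitrary measures, which here leads to $K_xK_y\varepsilon^{-2n}$ generators. Errors of order $h^2$ are known for bounded densities [7] and under a quadratic growth condition on the reduced costs [18]. For a single pair of marginals they also follow by quantizing the optimal plan [11]. For $n\ge5$, random samples of size $m$ approximate the optimal value at the rate $m^{-2/n}$ [8, 19]. A reduced model needs more: one cone that contains feasible, nearly optimal plans for all parameters. We know of no earlier lower bound for such cones.

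**Contributions of this work.** The main result is Theorem 3.2. It provides:

- (i) a certified reduced model with at most $C_nK_xK_y\varepsilon^{-\min(d/2,n)}$ generators, with no regularity assumption on the measures. For fixed $n$, the size grows only polynomially with the number of parameters;
- (ii) a lower bound for arbitrary linear spaces of plans, which matches (i) simultaneously in $\varepsilon$, $K_x$ and $K_y$;
- (iii) the sharp order $\varepsilon^{-d/2}$ for the snapshot cones of [3]. When $d>2n$, no choice of training set attains (i).

The lower bounds concern models whose solutions are true couplings. This is the case for the model of [3, Section 3.4], which is used in all the experiments of that paper. We make no claim about models that violate the marginal constraints, or about offline running time.

**Outline.** Section 2 sets up the high-fidelity problem. Section 3 states the main theorem and constructs two reduced cones. Section 4 derives their error estimators and the upper bounds. Section 5 proves the lower bounds.

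## 2 High-fidelity Optimal Transport Problem

### 2.1 Presentation of the problem

Let $X,Y\subset Q$ be finite. Fix probability measures $\mu_1,\dots,\mu_{K_x}$ on $X$ and $\nu_1,\dots,\nu_{K_y}$ on $Y$, called the *generating measures*. Put $K=K_x+K_y$ and $d=K-2$. The parameter set is the $d$-dimensional polytope
$$\mathcal A=\Big\{\alpha=(\alpha^x,\alpha^y)\in\mathbb R_+^{K}:\ \sum_k\alpha^x_k=\sum_l\alpha^y_l=1\Big\}.$$
For $\alpha\in\mathcal A$, set
$$\mu(\alpha)=\sum_k\alpha_k^x\mu_k,\qquad \nu(\alpha)=\sum_l\alpha^y_l\nu_l,\qquad I(\alpha)=\min_{\Pi\in\Gamma(\mu(\alpha),\nu(\alpha))}\langle\Pi,c\rangle .$$
The cost $c:Q\times Q\to[0,L]$ is always bounded, with $L>0$. Some statements also use the following assumption.

**(H)** For each $(x,y)\in Q\times Q$ there are $v,v'\in[-L,L]^n$ such that, for all $x',y'\in Q$,
$$c(x',y)\le c(x,y)+v\cdot(x'-x)+L|x'-x|^2,$$
$$c(x,y')\le c(x,y)+v'\cdot(y'-y)+L|y'-y|^2 .$$

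Every non-negative $C^2$ cost satisfies (H) for some $L$. For $c(x,y)=|x-y|^2$ one can take $L=\max(2,n)$.

### 2.2 Convexity of the cost with respect to the parameter

Each high-fidelity dual solution gives a linear function that supports $I$.

**Lemma 2.1.** *For each $\beta\in\mathcal A$ there is $g(\beta)\in[-L,L]^K$ such that $g(\beta)\cdot\alpha\le I(\alpha)$ for all $\alpha\in\mathcal A$, with equality at $\alpha=\beta$.*

*Proof.* Take optimal Kantorovich potentials $(\varphi,\psi)$ at $\beta$, shifted so that $\max\varphi=0$. Replace $\psi$ by $y\mapsto\min_{x\in X}(c(x,y)-\varphi(x))$, which takes values in $[0,L]$. Then replace $\varphi$ by $x\mapsto\min_{y\in Y}(c(x,y)-\psi(y))$, which takes values in $[-L,L]$. The pair is still optimal at $\beta$, and it is dual feasible at every $\alpha$. Let $g(\beta)$ have the entries $\int\varphi\,d\mu_k$ and $\int\psi\,d\nu_l$. ∎

## 3 Reduced-order models

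### 3.1 The reduced linear program and the main result

Let $\mathcal W_+$ be the cone generated by non-negative measures $w_1,\dots,w_R$ on $X\times Y$. We call it *admissible* if it meets $\Gamma(\mu(\alpha),\nu(\alpha))$ for every $\alpha\in\mathcal A$.

Let $w_r^x,w_r^y$ be the marginals of $w_r$. Let the columns of $\widehat U$ and $\widehat V$ be bases of $\mathcal U=\operatorname{span}\{w^x_r\}$ and $\mathcal V=\operatorname{span}\{w^y_r\}$. With these test spaces, the reduced model of [3] is
$$I_R(\alpha)=\min\Big\{\sum_rp_r\langle w_r,c\rangle:\ p\in\mathbb R^R_+,\ \ \sum_rp_r\widehat U^Tw^x_r=\widehat U^T\mu(\alpha),\ \ \sum_rp_r\widehat V^Tw^y_r=\widehat V^T\nu(\alpha)\Big\}.\tag{1}$$
It has $R$ variables and at most $2R$ equality constraints. Its right-hand side is linear in $\alpha$, so all its data can be assembled offline.

**Lemma 3.1.** *If $\mathcal W_+$ is admissible, then (1) has a solution and*
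$$I_R(\alpha)=\min\{\langle\Pi,c\rangle:\ \Pi\in\mathcal W_+\cap\Gamma(\mu(\alpha),\nu(\alpha))\}\ \ge\ I(\alpha).$$

*Proof.* Admissibility gives $\mu(\alpha)\in\mathcal U$. The residual $\sum_rp_rw_r^x-\mu(\alpha)$ therefore lies in $\mathcal U$, and it is orthogonal to $\mathcal U$ only if it vanishes. The same holds for the second marginal. The program is feasible and bounded below, so its minimum is attained. ∎

A *snapshot cone* is a cone generated by optimal plans at finitely many parameters.

**Theorem 3.2.** *Let $n,K_x,K_y\ge1$ and $0<\varepsilon\le1$, and set*
$$R_*=K_xK_y\,\varepsilon^{-\min(d/2,\,n)}.$$

*(i) Assume (H). For any $X,Y$ and any generating measures, there are an admissible cone with $R\le C_nR_*$ generators and an estimator $\mathcal E$ such that*
$$0\le I_R(\alpha)-I(\alpha)\le\mathcal E(\alpha)\le L\varepsilon\qquad\text{for all }\alpha\in\mathcal A.\tag{2}$$
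*Online, $I_R(\alpha)$ and $\mathcal E(\alpha)$ are obtained from at most two linear programs, each with at most $C_nR_*$ variables and constraints.*

*(ii) For $c(x,y)=|x-y|^2$, there are $X,Y$ and generating measures with the following property. Every linear subspace of $\mathbb R^{X\times Y}$ that contains an $\varepsilon$-optimal coupling of $(\mu(\alpha),\nu(\alpha))$ for each $\alpha\in\mathcal A$ has dimension at least $R_*/C_n$. In particular, every admissible cone with $\sup_{\mathcal A}(I_R-I)\le\varepsilon$ has $R\ge R_*/C_n$.*

*(iii) For any cost with values in $[0,L]$, a snapshot cone with $R\le C_d\varepsilon^{-d/2}$ achieves (2). For $c(x,y)=|x-y|^2$, there are $X,Y$ and generating measures for which every admissible snapshot cone with $\sup_{\mathcal A}(I_R-I)\le\varepsilon$ has $R\ge\varepsilon^{-d/2}/C_{n,d}$.*

The proof is completed in Section 5.4. For (i) we use snapshots when $d\le2n$ and a cone of product measures when $d>2n$.

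### 3.2 Greedy construction of a snapshot cone

Let $\mathcal S\subset\mathcal A$ be a finite set containing the $K_xK_y$ vertices of $\mathcal A$. Define
$$I^+(\alpha)=\min\Big\{\sum_{\beta\in\mathcal S}p_\beta I(\beta):\ p\ge0,\ \sum_{\beta\in\mathcal S}p_\beta\beta=\alpha\Big\},\qquad I^-(\alpha)=\max_{\beta\in\mathcal S}g(\beta)\cdot\alpha .$$
Both functions are convex and piecewise affine on $\mathcal A$. If $\sum p_\beta\beta=\alpha$, the same combination of the snapshots couples $\mu(\alpha)$ and $\nu(\alpha)$. So the snapshot cone of $\mathcal S$ is admissible, as observed in [3], and
$$I^-\le I\le I_R\le I^+.\tag{3}$$

**Algorithm 1** (the maximum error rule of [21], in several variables).

1. Let $\mathcal S$ be the set of vertices of $\mathcal A$, and solve the high-fidelity problem at each of them.
2. While $\max_{\mathcal A}(I^+-I^-)>L\varepsilon$, solve the high-fidelity problem at a maximizer and add that point to $\mathcal S$.

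On each polytope where $I^-$ is affine, $I^+-I^-$ is convex and attains its maximum at a vertex. The search in step 2 is therefore finite and uses only reduced data.

### 3.3 Construction of a product cone

We coarsen each generating measure, and then spread each coarse atom back over the original support. The spreading is chosen to have small drift and small variance.

For $x\in Q$ and a probability measure $\kappa$ on $Q$, let
$$e(x,\kappa)=\Big\|\int(z-x)\,d\kappa(z)\Big\|_1+\int|z-x|^2\,d\kappa(z).$$
For finitely supported probability measures $\rho,\sigma$ on $Q$, define
$$D(\rho,\sigma)=\min\Big\{\sum_x\rho(x)\,e(x,\kappa_x):\ \sum_x\rho(x)\kappa_x=\sigma\Big\},$$
where the $\kappa_x$, $x\in\operatorname{supp}\rho$, are probability measures. This quantity is the value of a linear program. It is a weak transport cost in the sense of [13], and the next lemma is a variant of the duality proved there.

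Let $\mathcal F$ be the set of convex $1$-Lipschitz functions $Q\to[-1,1]$. For a signed measure $\tau$, put $\|\tau\|_{\mathcal F}=\sup_{u\in\mathcal F}|\int u\,d\tau|$.

**Lemma 3.3.** $D(\rho,\sigma)\le5n\,\|\rho-\sigma\|_{\mathcal F}$.

*Proof.* Write the $\ell_1$ norm as a maximum over $[-1,1]^n$ and apply the minimax theorem. This gives vectors $v(x)\in[-1,1]^n$ such that $D(\rho,\sigma)$ is the optimal transport cost between $\rho$ and $\sigma$ for
$$k(x,z)=v(x)\cdot(z-x)+|z-x|^2 .$$
By Kantorovich duality, $D(\rho,\sigma)=\int\psi\,d\sigma-\int\varphi\,d\rho$, with $\psi(z)-\varphi(x)\le k(x,z)$ on the supports. For $z\in Q$ set
$$G(z)=\min_{x\in\operatorname{supp}\rho}\big(\varphi(x)+k(x,z)\big).$$
Then $\psi\le G$ on $\operatorname{supp}\sigma$. Since $k(x,x)=0$, also $G\le\varphi$ on $\operatorname{supp}\rho$. Hence $D(\rho,\sigma)\le\int G\,d(\sigma-\rho)$.

The function $|z|^2-G(z)$ is a maximum of affine functions with slopes $2x-v(x)$, so it is convex and $3\sqrt n$-Lipschitz. The function $|z|^2$ is convex and $2\sqrt n$-Lipschitz on $Q$. Up to an additive constant, a convex $\lambda$-Lipschitz function on $Q$ belongs to $\lambda\sqrt n\,\mathcal F$. The bound follows. ∎

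To coarsen a measure in $\|\cdot\|_{\mathcal F}$ we use two published results. Write $\operatorname{cov}(E,E')$ for the least number of translates of $E'$ that cover $E$.

- **Entropy of convex functions** (Bronshtein [4]; see [14, Theorem 3.2]). For every $\eta>0$, $\mathcal F$ is covered by at most $\exp(C_n\eta^{-n/2})$ balls of radius $\eta$ in the uniform norm.
- **Duality of entropy** (Artstein, Milman and Szarek [1, Theorem 1]). There are universal constants $a,b>0$ such that, for every symmetric convex body $E\subset\mathbb R^s$ and every $\tau>0$,
$$\log\operatorname{cov}(B,a\tau E^\circ)\le b\log\operatorname{cov}(E,\tau B).$$
Here $B$ is the Euclidean unit ball and $E^\circ$ is the polar of $E$.

The next proof follows the partial colouring method of Beck [2], applied repeatedly to the light atoms as in Matoušek [20]. Duality of entropy is also used for numerical integration in [22].

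**Lemma 3.4.** *Let $\mu$ be a finitely supported probability measure on $Q$ and let $m\ge1$ be an integer. There is a probability measure $\tilde\mu$, carried by at most $m$ points of $\operatorname{supp}\mu$, with $\|\mu-\tilde\mu\|_{\mathcal F}\le C_nm^{-2/n}$.*

*Proof.* Suppose that $\mu$ has $\ell\ge2$ atoms. We show how to remove at least $\ell/16$ of them with an error at most $C_n\ell^{-2/n}$.

Let $x_1,\dots,x_s$ be the $s=\lceil\ell/2\rceil$ lightest atoms. Their weights satisfy $\omega_i\le1/(\ell-s+1)\le1/s$. For $\eta>0$, consider the symmetric convex body
$$E=\Big\{\big(\tfrac12\omega_i(u(x_i)-u'(x_i))\big)_{i\le s}:\ u,u'\in\mathcal F\Big\}+\eta s^{-1/2}B .$$
Changing $u$ and $u'$ by at most $\eta$ in the uniform norm moves the vector in braces by at most $\eta s^{-1/2}$. Thus
$$\log\operatorname{cov}(E,2\eta s^{-1/2}B)\le C_n\eta^{-n/2}.$$
Take $\eta=As^{-2/n}$, with $A$ large enough in terms of $n$. By duality of entropy, $\sqrt s\,B$ is covered by at most $e^{s/16}$ translates of $2a\eta E^\circ$.

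One of these translates contains at least $2^se^{-s/16}$ points of $\{-1,1\}^s$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most $2^se^{-s/8}$ points. So two sign vectors in that translate differ in more than $s/4$ coordinates. Their half-difference $\xi$ lies in $\{-1,0,1\}^s\cap2a\eta E^\circ$. After a change of sign if necessary, more than $s/8$ entries of $\xi$ equal $-1$.

The measure $\mu'=\mu+\sum_i\xi_i\omega_i\delta_{x_i}$ is non-negative and has at most $15\ell/16$ atoms. It is non-zero because $s<\ell$. Taking $u'=0$ in the definition of $E$ gives $\|\mu'-\mu\|_{\mathcal F}\le4a\eta$. Since $1\in\mathcal F$, the mass of $\mu'$ differs from $1$ by at most $4a\eta$. After normalization, the total error is at most $8a\eta\le C_n\ell^{-2/n}$.

Repeat this step until at most $m$ atoms remain. The errors add up to at most $C_nm^{-2/n}\sum_{j\ge0}(15/16)^{2j/n}$. ∎

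**Definition 3.5.** Let $\tilde\mu_k$ and $\tilde\nu_l$ be probability measures on $X$ and $Y$ with at most $m$ atoms each. Let $(\kappa_{k,x})_x$ be optimal for $D(\tilde\mu_k,\mu_k)$, and let $(\kappa'_{l,y})_y$ be optimal for $D(\tilde\nu_l,\nu_l)$. The *product cone* is generated by
$$\kappa_{k,x}\otimes\kappa'_{l,y},\qquad k\le K_x,\quad x\in\operatorname{supp}\tilde\mu_k,\quad l\le K_y,\quad y\in\operatorname{supp}\tilde\nu_l .$$

This cone has at most $K_xK_ym^2$ generators, and (1) then has at most $Km$ equality constraints. The cone uses no snapshot and does not depend on $c$.

## 4 A posteriori error estimations

### 4.1 Error estimation for the snapshot cone

For a snapshot cone we take
$$\mathcal E(\alpha)=I_R(\alpha)-I^-(\alpha).$$
By (3), this bounds the error. Once (1) is solved, it costs $O(KR)$ operations to evaluate.

**Proposition 4.1.** *For $0<\varepsilon\le1$, Algorithm 1 stops with $\#\mathcal S\le C_d\varepsilon^{-d/2}$, and the resulting cone satisfies (2).*

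*Proof.* When the algorithm stops, (2) follows from (3). It remains to count the steps. By scaling we may take $L=1$.

Let $\alpha_t$ be the point added at step $t$, and let $I_t^\pm$ be the bounds just before it is added. Let $p_t$ be a subgradient of the polyhedral function $I_t^+$ at $\alpha_t$. Since $\alpha_t$ maximizes $I_t^+-I_t^-$, we have, for both signs,
$$I_t^\pm(\beta)\ge I_t^\pm(\alpha_t)+p_t\cdot(\beta-\alpha_t)\qquad(\beta\in\mathcal A).\tag{4}$$

Fix a face $F$ of $\mathcal A$, and consider the steps for which $\alpha_t$ lies in the relative interior of $F$. Let $P$ be the orthogonal projection onto the direction space of $F$. Since $I_t^-$ is $\sqrt K$-Lipschitz, (4) gives $|Pp_t|\le\sqrt K$.

Call step $t$ of *type 1* if $I(\alpha_t)-I_t^-(\alpha_t)\ge\varepsilon/2$, and then set $q_t=Pg(\alpha_t)$. Otherwise call it of *type 2* and set $q_t=Pp_t$. We claim that two steps $s<t$ with the same face and type satisfy
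$$(q_t-q_s)\cdot(\alpha_t-\alpha_s)\ge\varepsilon/2.\tag{5}$$
The projection does not affect this scalar product, since $\alpha_t-\alpha_s$ is parallel to $F$.

For type 1, Lemma 2.1 gives
$$(g(\alpha_t)-g(\alpha_s))\cdot\alpha_t\ge I(\alpha_t)-I_t^-(\alpha_t)\ge\varepsilon/2,\qquad (g(\alpha_t)-g(\alpha_s))\cdot\alpha_s\le0,$$
and (5) follows. For type 2, we use (4) together with $I_t^+(\alpha_s)\le I(\alpha_s)$ and $I_t^-\ge I_s^-$:
$$I_t^+(\alpha_t)\le I(\alpha_s)+p_t\cdot(\alpha_t-\alpha_s),$$
$$I_t^-(\alpha_t)\ge I_s^-(\alpha_s)+p_s\cdot(\alpha_t-\alpha_s)\ge I(\alpha_s)-\varepsilon/2+p_s\cdot(\alpha_t-\alpha_s).$$
The difference of the left-hand sides exceeds $\varepsilon$, which proves (5).

Since $|v+w|^2\ge4\,v\cdot w$, the points $\alpha_t+q_t$ of a given face and type are $\sqrt{2\varepsilon}$-separated. They lie in a ball of radius $2+\sqrt K$ in the affine hull of $F$, whose dimension is at most $d$. Comparing volumes bounds their number by $C_d\varepsilon^{-d/2}$. There are two types, at most $2^K$ faces and at most $K^2$ initial points. ∎

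**Remark 4.2.** Take $L=\max_{X\times Y}c$. For each $\beta\in\mathcal S$, Lemma 2.1 gives
$$\mathcal E(\alpha)\le|I_R(\alpha)-I(\beta)|+LK\|\alpha-\beta\|_\infty .$$
The estimator of [3, Section 4.2] is this right-hand side with $K$ replaced by the larger number $2\max(K_x,K_y)+3\min(K_x,K_y)$. On the same training set it is therefore never smaller than $\mathcal E$. It can be at most $L\varepsilon$ everywhere only if $\mathcal S$ is an $\varepsilon$-net of $\mathcal A$, which forces $\#\mathcal S\ge\varepsilon^{-d}/C_d$.

### 4.2 Error estimation for the product cone

Let $\tilde I(\alpha)$ be the optimal cost between $\tilde\mu(\alpha)=\sum_k\alpha^x_k\tilde\mu_k$ and $\tilde\nu(\alpha)=\sum_l\alpha^y_l\tilde\nu_l$. It is the value of a linear program with at most $K_xK_ym^2$ variables. Define two linear functions of $\alpha$, whose coefficients are computed offline:
$$\delta^\uparrow(\alpha)=L\sum_k\alpha^x_kD(\tilde\mu_k,\mu_k)+L\sum_l\alpha^y_lD(\tilde\nu_l,\nu_l),$$
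$$\delta^\downarrow(\alpha)=L\sum_k\alpha^x_kD(\mu_k,\tilde\mu_k)+L\sum_l\alpha^y_lD(\nu_l,\tilde\nu_l).$$
For the product cone we take
$$\mathcal E(\alpha)=I_R(\alpha)-\tilde I(\alpha)+\delta^\downarrow(\alpha).$$

**Proposition 4.3.** *Assume (H). For any choice of the coarse measures, the product cone is admissible and*
$$0\le I_R-I\le\mathcal E\le\delta^\uparrow+\delta^\downarrow\qquad\text{on }\mathcal A.$$
*If the coarse measures are those of Lemma 3.4, then $\delta^\uparrow+\delta^\downarrow\le C_nLm^{-2/n}$.*

*Proof.* Let $\kappa,\kappa'$ be finitely supported probability measures on $Q$. The first inequality of (H), applied at $(x,y')$, gives $\int c(x',y')\,d\kappa(x')\le c(x,y')+Le(x,\kappa)$. Integrating in $y'$ and using the second inequality, we get
$$\langle\kappa\otimes\kappa',c\rangle\le c(x,y)+Le(x,\kappa)+Le(y,\kappa').\tag{6}$$

Let $\tilde\Pi$ be an optimal plan for $\tilde I(\alpha)$. With the convention $0/0=0$, set
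$$p_{k,x,l,y}=\tilde\Pi(x,y)\,\frac{\alpha^x_k\tilde\mu_k(x)}{\tilde\mu(\alpha)(x)}\,\frac{\alpha^y_l\tilde\nu_l(y)}{\tilde\nu(\alpha)(y)},\qquad \Pi=\sum_{k,x,l,y}p_{k,x,l,y}\;\kappa_{k,x}\otimes\kappa'_{l,y}.$$
These coefficients satisfy
$$\sum_{l,y}p_{k,x,l,y}=\alpha^x_k\tilde\mu_k(x),\qquad\sum_{k,x}p_{k,x,l,y}=\alpha^y_l\tilde\nu_l(y),\qquad\sum_{k,l}p_{k,x,l,y}=\tilde\Pi(x,y).$$
The first two identities show that $\Pi\in\Gamma(\mu(\alpha),\nu(\alpha))$, so the cone is admissible. Summing (6) with the weights $p_{k,x,l,y}$ gives
$$I_R(\alpha)\le\langle\Pi,c\rangle\le\tilde I(\alpha)+\delta^\uparrow(\alpha).\tag{7}$$

Now exchange the roles of the fine and coarse measures. The same construction, applied to an optimal plan for $I(\alpha)$, gives a coupling of $\tilde\mu(\alpha)$ and $\tilde\nu(\alpha)$ and shows that
$$\tilde I(\alpha)\le I(\alpha)+\delta^\downarrow(\alpha).\tag{8}$$
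Inequality (8) says that $I_R-I\le\mathcal E$, and (7) says that $\mathcal E\le\delta^\uparrow+\delta^\downarrow$. The last assertion follows from Lemmas 3.3 and 3.4. ∎

**Remark 4.4.** Lemma 3.4 is an existence statement, but the validity of the estimator does not depend on it. Coarse measures found by any method, such as sampling or clustering, give a certified model.

## 5 Lower bounds

In this section $c(x,y)=|x-y|^2$. We build a family whose nearly optimal plans concentrate near the graphs of smooth maps. We then count how many of these plans must be linearly independent.

### 5.1 A smooth family and its discretization

Write $d=d_x+d_y\ge1$, where $d_x=K_x-1$ and $d_y=K_y-1$. Let $\chi_1,\dots,\chi_d$ be trigonometric polynomials on $\mathbb R^n$ that are even and $2$-periodic in each coordinate $x^{(k)}$. They will be chosen later. For $t\in\mathbb R^d$ put
$$f^x_t=1+\sum_{i\le d_x}t_i\,\Delta\chi_i,\qquad f^y_t=1-\sum_{i>d_x}t_i\,\Delta\chi_i .$$
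Both functions have integral $1$ over $Q$.

**Lemma 5.1.** *For $r_0>0$ small enough there are functions $u_t:\mathbb R^n\to\mathbb R$, $|t|\le r_0$, such that, with $T_t=\nabla u_t$:*

1. *the map $t\mapsto u_t$ is $C^1$ with values in $C^{d+3}(Q)$, and $\partial_{t_i}T_t|_{t=0}=\nabla\chi_i$;*
2. *$\frac12\mathrm{Id}\le D^2u_t\le2\,\mathrm{Id}$ and $\frac12\le f_t^x,f_t^y\le2$ on $\mathbb R^n$;*
3. *$T_t$ maps $Q$ onto $Q$ and pushes $f^x_t\,dx|_Q$ forward to $f^y_t\,dy|_Q$.*

*Proof.* Let $\mathcal H^j$ be the Banach space of $C^{j,1/2}$ functions that are even and $2$-periodic in each coordinate and have zero mean on $Q$. For small $\phi\in\mathcal H^{d+3}$, the map $T=\mathrm{id}+\nabla\phi$ is the gradient of a uniformly convex function, hence a diffeomorphism of $\mathbb R^n$.

The map $T$ commutes with the reflections in the hyperplanes $x^{(k)}=0$ and $x^{(k)}=1$, so it maps each of these hyperplanes onto itself. Since $T-\mathrm{id}$ is bounded, it also preserves the half-spaces they bound. Therefore $T(Q)=Q$.

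Consider
$$\Psi(t,\phi)=(f^y_t\circ T)\,\det(\mathrm{Id}+D^2\phi)-f^x_t .$$
This function is invariant under the same reflections, and it has zero mean on $Q$ by a change of variables. So $\Psi$ maps a neighbourhood of $0$ in $\mathbb R^d\times\mathcal H^{d+3}$ into $\mathcal H^{d+1}$. It is smooth, because periodic Hölder functions form a Banach algebra and $f_t^y$ is a trigonometric polynomial. Moreover,
$$\Psi(0,0)=0,\qquad D_\phi\Psi(0,0)=\Delta,\qquad\partial_{t_i}\Psi(0,0)=-\Delta\chi_i .$$
By Schauder theory on the torus, $\Delta:\mathcal H^{d+3}\to\mathcal H^{d+1}$ is an isomorphism. The implicit function theorem gives a $C^1$ family $\phi_t$ with $\phi_0=0$ and $\Psi(t,\phi_t)=0$. Its derivative $\partial_{t_i}\phi_t|_{t=0}$ equals $\chi_i$ up to a constant. Take $u_t=|x|^2/2+\phi_t$. ∎

Fix simplices $\Sigma_x\subset\mathbb R^{d_x}$ and $\Sigma_y\subset\mathbb R^{d_y}$ such that $\Sigma=\Sigma_x\times\Sigma_y$ is a neighbourhood of $0$ contained in $\{|t|\le r_0\}$. None of these choices depends on $\varepsilon$.

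Given $0<\varepsilon\le1$, divide $Q$ into cubes $Q_i$ of side $h=1/\lceil\varepsilon^{-1/2}\rceil$, so that $h^2\le\varepsilon$. Choose arbitrary points $x_i,y_i$ in the interior of $Q_i$, and set
$$\mu^t=\sum_i\Big(\int_{Q_i}f^x_t\Big)\delta_{x_i},\qquad\nu^t=\sum_i\Big(\int_{Q_i}f^y_t\Big)\delta_{y_i}.\tag{9}$$
The measure $\mu^t$ is an affine function of the first $d_x$ coordinates of $t$, and $\nu^t$ is an affine function of the last $d_y$. Take their values at the vertices of $\Sigma_x$ and $\Sigma_y$ as generating measures. The pairs $(\mu(\alpha),\nu(\alpha))$, $\alpha\in\mathcal A$, are then exactly the pairs $(\mu^t,\nu^t)$, $t\in\Sigma$.

We measure the distance from a plan $\Pi=(\Pi_{ij})$ to the graph of $T_t$ by
$$V_t(\Pi)=\sum_{i,j}\Pi_{ij}\,h^{-n}\int_{Q_i}|y_j-T_t(x)|^2\,dx .$$

**Lemma 5.2.** *If $\Pi\in\Gamma(\mu^t,\nu^t)$ is $\varepsilon$-optimal, then $V_t(\Pi)\le84n\varepsilon$.*

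*Proof.* Let $u_t^*$ be the Legendre transform of $u_t$, and put $S(x,y)=2(u_t(x)+u_t^*(y)-x\cdot y)$. The function $S(x,\cdot)$ has minimum $0$ at $T_t(x)$, and its Hessian lies between $\mathrm{Id}$ and $4\,\mathrm{Id}$. Hence
$$\tfrac12|y-T_t(x)|^2\le S(x,y)\le2|y-T_t(x)|^2 .$$

The matrix $\Pi^0_{ij}=\int_{Q_i\cap T_t^{-1}(Q_j)}f^x_t$ belongs to $\Gamma(\mu^t,\nu^t)$. Since $T_t$ is $2$-Lipschitz, $|y_j-T_t(x_i)|\le3\sqrt n\,h$ whenever $\Pi^0_{ij}>0$. The difference $c-S$ is a function of $x$ plus a function of $y$, so
$$\langle\Pi,S\rangle\le\langle\Pi^0,S\rangle+\varepsilon\le18nh^2+\varepsilon\le19n\varepsilon .$$
Thus $\sum_{i,j}\Pi_{ij}|y_j-T_t(x_i)|^2\le38n\varepsilon$. Finally, $|T_t(x)-T_t(x_i)|^2\le4n\varepsilon$ on $Q_i$, so $V_t(\Pi)\le2(38+4)n\varepsilon$. ∎

### 5.2 Lower bound for arbitrary linear spaces

When $d>n$, graphs of maps $T_t$ with distant parameters can meet, so the plans cannot be told apart by disjoint supports. We separate them by position and slope together, using oscillating test functions. The almost orthogonality in Step 1 below is the classical argument for non-degenerate oscillatory integrals [15].

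**Proposition 5.3.** *Let $1\le d\le2n$, and let $\chi_1,\dots,\chi_d$ be the first $d$ functions of the list*
$$\cos(\pi x^{(k)})\quad(1\le k\le n),\qquad\cos(\pi x^{(1)})\cos(\pi x^{(k)})\quad(1\le k\le n).$$
*If a linear space $W$ contains an $\varepsilon$-optimal plan $\Pi^t\in\Gamma(\mu^t,\nu^t)$ for every $t\in\Sigma$, then $\dim W\ge\varepsilon^{-d/2}/C_n$. The constant does not depend on the points $x_i,y_i$.*

*Proof.* For given $n$ there are finitely many pairs $(d_x,d_y)$, so all constants below can be taken to depend only on $n$.

*Step 1: almost orthogonal test functions.* For $\zeta=(x,\eta)\in Q\times\mathbb R^n$, let $\Phi_t(\zeta)=\eta\cdot T_t(x)$. The $2n\times d$ matrix $J(t,\zeta)=\partial_t\nabla_\zeta\Phi_t(\zeta)$ is continuous in $(t,\zeta)$.

Let $x_*$ be the centre of $Q$, let $(e_k)$ be the canonical basis of $\mathbb R^n$, and set $\zeta_*=(x_*,e_1)$. The columns of $J(0,\zeta_*)$ are $(D^2\chi_i(x_*)e_1,\nabla\chi_i(x_*))$. For the two kinds of functions in the list, they equal
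$$(0,-\pi e_k)\qquad\text{and}\qquad(\pi^2(1+\delta_{1k})e_k,0).$$
These vectors are orthogonal and have norm at least $2$.

Choose closed balls $B_0\subset\Sigma$, centred at $0$, and $Z\subset\operatorname{int}Q\times\{|\eta|\le2\}$, centred at $\zeta_*$, such that $\|J-J(0,\zeta_*)\|\le1$ on $B_0\times Z$ in operator norm. For $s,t\in B_0$, integration along the segment $[s,t]$ gives
$$|\nabla_\zeta(\Phi_s-\Phi_t)|\ge|s-t|\ \text{ on }Z,\qquad\|\Phi_s-\Phi_t\|_{C^{d+2}(Z)}\le C_n|s-t| .\tag{10}$$

Fix a smooth function $\omega\ge0$, supported in the interior of $Z$, with $\int\omega=1$. For $\lambda>0$, let $F_s=\omega\,e^{\mathrm i\lambda\Phi_s}\in L^2(Z)$. For $s\ne t$, put $\theta=(\Phi_s-\Phi_t)/|s-t|$. By (10), the vector field $\nabla\theta/|\nabla\theta|^2$ is bounded in $C^{d+1}(Z)$. Integrating by parts $d+1$ times along it gives
$$|\langle F_s,F_t\rangle_{L^2}|=\Big|\int\omega^2e^{\mathrm i\lambda|s-t|\theta}\Big|\le C_n(1+\lambda|s-t|)^{-d-1}.$$

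Let $\Lambda=B_0\cap\lambda^{-1}\mathbb Z^d$. Since $B_0$ is centred at $0$, we have $\#\Lambda\ge\lambda^d/C_n$ for every $\lambda>0$. The Gram matrix of $(F_s)_{s\in\Lambda}$ has absolute row sums at most $C_n\sum_{z\in\mathbb Z^d}(1+|z|)^{-d-1}$. Its operator norm is therefore bounded, which means that
$$\sum_{s\in\Lambda}|\langle G,F_s\rangle_{L^2}|^2\le C_n\|G\|_{L^2(Z)}^2\qquad\text{for all }G\in L^2(Z).\tag{11}$$

*Step 2: testing the plans.* To a matrix $\Pi$ associate, linearly, the function
$$G_\Pi(x,\eta)=h^{-n}\sum_j\Pi_{ij}\,e^{\mathrm i\lambda\eta\cdot y_j}\qquad(x\in Q_i).$$
Define $H_{st}=\langle G_{\Pi^t},F_s\rangle_{L^2}$ for $s,t\in\Lambda$. The columns of $H$ are images of elements of $W$ under a single linear map, so $\operatorname{rank}H\le\dim W$.

The marginal constraint and Lemma 5.1 give
$$\tfrac12\le h^{-n}\sum_j\Pi^t_{ij}\le2 .\tag{12}$$
In particular $|G_{\Pi^t}|\le2$, and (11) yields
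$$\sum_{s,t\in\Lambda}|H_{st}|^2\le C_n\,\#\Lambda .\tag{13}$$

On the diagonal, we use $\cos z\ge1-z^2/2$, the bound $|\eta|\le2$ and (12):
$$\operatorname{Re}H_{tt}=\sum_{i,j}\Pi^t_{ij}\,h^{-n}\int_{Q_i}\!\int\omega(x,\eta)\cos\big(\lambda\eta\cdot(y_j-T_t(x))\big)\,d\eta\,dx\ \ge\ \frac12-2A\lambda^2V_t(\Pi^t),$$
where $A=\sup_x\int\omega(x,\eta)\,d\eta$. Choose $\lambda=(672\,nA\,\varepsilon)^{-1/2}$. Lemma 5.2 then gives $\operatorname{Re}H_{tt}\ge1/4$.

*Step 3: the rank.* The modulus of the trace is at most the sum of the singular values. By the Cauchy–Schwarz inequality and (13),
$$(\#\Lambda/4)^2\le|\operatorname{tr}H|^2\le\operatorname{rank}(H)\sum_{s,t}|H_{st}|^2\le C_n\,\#\Lambda\,\operatorname{rank}H .$$
Hence $\dim W\ge\#\Lambda/C_n\ge\varepsilon^{-d/2}/C_n$. ∎

The factor $K_xK_y$ comes from using many copies of this example.

**Corollary 5.4.** *Assertion (ii) of Theorem 3.2 holds.*

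*Proof.* The case $d=0$ is trivial. Otherwise let $d'=\min(d,2n)$, and choose non-negative integers $d'_x\le K_x-1$ and $d'_y\le K_y-1$ with $d'_x+d'_y=d'$. Set
$$P_x=\Big\lfloor\frac{K_x}{d'_x+1}\Big\rfloor\ge\frac{K_x}{4n+2},\qquad P_y=\Big\lfloor\frac{K_y}{d'_y+1}\Big\rfloor\ge\frac{K_y}{4n+2}.$$

Let $X$ be the union of pairwise disjoint sets $X^1,\dots,X^{P_x}$, each having one point in the interior of every cube $Q_i$. On each $X^p$, place the $d'_x+1$ generating measures given by (9) for the example of Proposition 5.3 with dimensions $(d_x',d_y')$. Construct $Y^1,\dots,Y^{P_y}$ and their measures in the same way. Choose any remaining generating measures arbitrarily.

Let $W$ contain an $\varepsilon$-optimal plan for every parameter. A coupling of measures carried by $X^p$ and $Y^q$ is carried by $X^p\times Y^q$. Proposition 5.3 therefore applies to each space $W\cap\mathbb R^{X^p\times Y^q}$. These spaces involve disjoint sets of coordinates, so their sum is direct. Thus
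$$\dim W\ge P_xP_y\,\varepsilon^{-d'/2}/C_n\ge R_*/C_n .\qquad∎$$

### 5.3 Lower bound for snapshot cones

A convex combination of snapshots can concentrate near a graph only if one of the snapshots does. This gives a bound that holds for every $d$.

**Proposition 5.5.** *Let $n,d\ge1$ and $\chi_i=\cos(i\pi x^{(1)})$ for $1\le i\le d$. If $r_0$ is small enough, every admissible snapshot cone for the family (9) with $\sup_{\mathcal A}(I_R-I)\le\varepsilon$ has $R\ge\varepsilon^{-d/2}/C_{n,d}$.*

*Proof.* The fields $\nabla\chi_i$ are orthogonal in $L^2(Q)$ and have norm at least $2$. By Lemma 5.1, for $r_0$ small enough,
$$\|T_s-T_t\|_{L^2(Q)}\ge|s-t|\qquad(s,t\in\Sigma).$$

Let the cone be generated by optimal plans $\Pi_1,\dots,\Pi_R$ at $t^1,\dots,t^R\in\Sigma$. For $t\in\Sigma$, it contains an $\varepsilon$-optimal coupling $\sum_rp_r\Pi_r$ of $(\mu^t,\nu^t)$. Here $p\ge0$, and $\sum_rp_r=1$ by comparison of masses.

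Since $V_t$ is linear, Lemma 5.2 provides an index $r$ with $V_t(\Pi_r)\le84n\varepsilon$. The same lemma gives $V_{t^r}(\Pi_r)\le84n\varepsilon$. The row sums of $\Pi_r$ are at least $h^n/2$, so
$$\tfrac12|t-t^r|^2\le\tfrac12\|T_t-T_{t^r}\|^2_{L^2(Q)}\le2V_t(\Pi_r)+2V_{t^r}(\Pi_r)\le336n\varepsilon .$$
Thus $R$ balls of radius $\sqrt{672n\varepsilon}$ cover $\Sigma$, which has positive volume independent of $\varepsilon$. ∎

### 5.4 Proof of Theorem 3.2

Assertion (iii) follows from Propositions 4.1 and 5.5, the lower bound being trivial for $d=0$. Assertion (ii) is Corollary 5.4.

For (i), suppose first that $d\le2n$. Then the constant of Proposition 4.1 is bounded in terms of $n$, and the greedy snapshot cone has the required size. Online, one solves (1) and takes the maximum of the $R$ numbers $g(\beta)\cdot\alpha$.

Suppose now that $d>2n$. Take the product cone built on the coarse measures of Lemma 3.4, with $m=\lceil(C_n/\varepsilon)^{n/2}\rceil$ and $C_n$ the constant of Proposition 4.3. That proposition gives (2), and
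$$R\le K_xK_ym^2\le C_nK_xK_y\,\varepsilon^{-n}.$$
Online, one solves (1) and the coarse problem defining $\tilde I(\alpha)$. Each has at most $K_xK_ym^2$ variables and $Km$ equality constraints. ∎

## References

[1] S. Artstein, V. Milman, S. J. Szarek. Duality of metric entropy. *Ann. of Math.* 159, 2004.

[2] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 1981.

[3] E. Bonnet-Weill, V. Ehrlacher, L. Nenna. A reduced-order model for parametrized Optimal Transport problems. arXiv:2604.09325, 2026.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[5] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[6] G. Carlier, V. Duval, G. Peyré, B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.* 49, 2017.

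[7] G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations* 62, 2023.

[8] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[10] G. Dusson, C. Marcati, M. Penka. On the convergence of greedy algorithms in one-dimensional Wasserstein space. arXiv:2611.27086, 2026.

[11] S. Eckstein, M. Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391, 2022.

[12] A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019.

[13] N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273, 2017.

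[14] A. Guntuboyina, B. Sen. Covering numbers for convex functions. *IEEE Trans. Inform. Theory* 59, 2013; arXiv:1204.0147.

[15] L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* 11, 1973.

[16] G. K. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Comput. Math. Math. Phys.* 32, 1992.

[17] I. Lammel, K.-H. Küfer. The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online, 2023.

[18] M. Maggioni. Multiscale Metric Optimal Transport (MuMOT): scalable computation with certified cost accuracy for intrinsically low-dimensional distributions. arXiv:2612.28994, 2026.

[19] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34, 2024.

[20] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

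[21] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.

[22] M. Ullrich. Discrepancy and numerical integration for the worst measure. arXiv:2611.37951, 2026.

[23] J. Yu, J. Hu, F. Li, S. Tong, Y. Yang, Z. Shen. Structure-preserving reduced-order modeling via low-rank transport signatures. arXiv:2607.01696, 2026.
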